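\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{Self-Trained Generators for Conditional Independence Testing beyond the Product Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider conditional independence testing when the laws of $X$ and of $Y$ given $Z$ are estimated by two generative learners, with total variation errors $n^{-\kappa_x}$ and $n^{-\kappa_y}$. The double GANs test requires $\kappa_x+\kappa_y>1/2$, and its successors require similar product conditions. We construct a test that has asymptotically exact size and root-$n$ power under this condition, and also when $\max(\kappa_x,\kappa_y)>1/3$, in which case the other learner may be inconsistent. For the second guarantee, the faster learner must keep its rate on larger samples with resampled covariates, and its target must have a bounded density. The test retrains the learners on their own output, and uses neither a model class nor the values of the rates. More generally, we determine the minimax detection rate, up to logarithms, for every pair of rates and every budget of $\exp(n^\gamma)$ training calls. The threshold $1/3$ is sharp, and it becomes $1/4$ for Hellinger errors. Our test makes superpolynomially many calls, and we prove that every black-box test that improves on the product rate must do so.
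\end{abstract}

\section{Introduction}

Many questions in causal discovery and variable selection ask whether two variables remain associated once a third is accounted for. Given $n$ independent copies of $(X,Y,Z)$, the task is to test
\[
\mathcal H_0: X\indep Y\mid Z
\]
against its complement $\mathcal H_1$. No test is both valid and powerful without restrictions on the conditional laws \citep{shah}. When $Z$ is high-dimensional, a natural restriction is that a generative model can learn those laws.

\citet{shi} train one generative adversarial network (GAN) for $P_{X|Z}$ and another for $P_{Y|Z}$, and combine them in a maximum of generalized covariance measures. Suppose the root mean squared total variation errors are $O(n^{-\kappa_x})$ and $O(n^{-\kappa_y})$. Their main theorem states that the test has asymptotically exact size if
\begin{equation}\label{eq:product}
\kappa_x+\kappa_y>1/2.
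\end{equation}
This condition is demanding when one law is much harder to learn than the other. As $\kappa_y$ tends to zero, it asks for a nearly parametric rate for $P_{X|Z}$.

In this article, we replace \eqref{eq:product} by the sharp condition
\begin{equation}\label{eq:new}
\kappa_x+\kappa_y>1/2\qquad\text{or}\qquad\max(\kappa_x,\kappa_y)>1/3.
\end{equation}
The first case needs no new assumption. The second treats the rate of the faster learner as a property of the training algorithm, which persists for larger samples and resampled covariates, and it assumes a bounded density; see Condition~\ref{c2}.

Condition \eqref{eq:new} is a consequence of an exact trade-off between learning rates, computation and power. Write $\kappa_+=\max(\kappa_x,\kappa_y)$ and $\kappa_-=\min(\kappa_x,\kappa_y)$. Set $r=1$ if errors are measured in total variation, and $r=2$ if they are measured in Hellinger distance. Among valid tests that call the training algorithms at most $\exp(n^\gamma)$ times, the smallest detectable generalized covariance is $n^{-\min(\rho,1/2)}$, up to logarithms, where
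\begin{equation}\label{eq:rho}
\rho=\kappa_-+\kappa_+\max\left\{1,\ \frac{\min(\gamma,\,1-2\kappa_-)}{1-r\kappa_+}\right\}.
\end{equation}
Theorems~\ref{t1}--\ref{t3} give the upper bound and Theorem~\ref{t4} gives the lower bound. For small $\gamma$, formula \eqref{eq:rho} returns the product exponent $\kappa_x+\kappa_y$. Nothing is gained beyond $\gamma=1$.

The procedure has two ingredients. The first is self-training. We repeatedly refit each generator on ever larger samples of its own output. A few of these runs come much closer to the truth than the original fit, although we cannot tell which. The second is a projection that makes the errors of both fitted conditional means nearly orthogonal to the differences between all the refitted generators. It removes bias without identifying the successful runs.

Section~\ref{s2} discusses earlier work, Section~\ref{s3} describes the test, and Section~\ref{s4} states the theory. Section~\ref{s5} discusses limitations. Proofs are in the Appendix.

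\section{Literature review}\label{s2}

\subsection{Tests based on two fitted models}

The generalized covariance measure of \citet{shah} is valid when the product of two regression errors is $o(n^{-1/2})$. \citet{shi} apply it to many transformations at once, computing the regressions from generators. \citet{zhang} use a kernel statistic that is consistent against all alternatives. They weaken the metric to that of conditional mean embeddings, but still require the product of the errors to be $o(n^{-1/2})$. A product condition also underlies the double robustness of the distilled conditional randomization test \citep{niu}. If nothing is known except the errors of two fitted regressions, the product rate is optimal for estimating the expected conditional covariance \citep{bkw}.

\subsection{Methods based on a known function class}

The product rate can be improved for H\"older classes by higher order influence functions \citep{robins08}. Balancing weights give root-$n$ inference when one regression lies in a known convex Donsker class \citep{hw}. That result already suggests the threshold $1/4$ of our Hellinger case.

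The closest works are \citet{gycf} and \citet{gu}, on the partial linear model. Take an explicit hypothesis class with approximation errors $\delta_{a,1},\delta_{a,2}$ and local Rademacher critical radius $\delta_s$. \citet{gu} obtains the optimal error $n^{-1/2}+\delta_{a,1}\delta_{a,2}+\delta_s^2$, and also treats two classes. His estimator edits fitted values subject to adversarial moment constraints computed on another subsample. Our projection step is adapted from this idea.

Our setting differs in that no class or complexity bound is given. Moreover, the classes that we can extract from a total variation rate have logarithmic size of order $n^{1-\kappa_+}$ or more. The resulting bound on $\delta_s^2$ exceeds $n^{-1/2}$, so we must constrain all scales together and use chaining.

\subsection{Covers obtained from learners}

The connection between learning rates and metric entropy is classical \citep{yb}, and \citet{bfr} develop it for conditional densities. \citet{hklm} construct covers by running a black-box classifier on all possible labelings of a sample. Our self-training step is a randomized, multiscale relative of that construction.

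\section{A testing procedure based on self-training}\label{s3}

All variables take values in standard Borel spaces. A \emph{learner} is a measurable, possibly randomized, map from finite samples of (response, covariate) pairs to Markov kernels, which we call generators. We are given learners $\mathcal A_X,\mathcal A_Y$ and reference probability measures $\mu_X,\mu_Y$ on the two response spaces. Integrals with respect to a generator can be simulated to any precision, and we treat them as known.

Fix functions $f_b(x,z)$ and $g_b(y,z)$ with values in $[-1,1]$, for $b=1,\ldots,B$, and let
\[
\theta_b=\E\big[\cov\{f_b(X,Z),g_b(Y,Z)\mid Z\}\big].
\]
Every $\theta_b$ vanishes under $\mathcal H_0$. After rescaling, one may use all pairs of the random networks of \citet{shi}.

Split the sample into a fixed number $L\ge2$ of folds $\mathcal I^{(1)},\ldots,\mathcal I^{(L)}$, each of size $N=n/L$. We describe the computation for one fold $\mathcal I^{(\ell)}$, and let $\nu$ be the empirical distribution of its covariates.

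\subsection{Self-training of the generators}

Train pilot generators $\widehat P_{X|Z}$ and $\widehat P_{Y|Z}$ on the other folds. Choose $\gamma\in(0,1]$, and put
\[
R=\lfloor\exp(n^\gamma/2)\rfloor,\qquad J=\lfloor\log_2n\rfloor,\qquad m_j=2^jn\quad(0\le j\le J).
\]
Perform $R$ independent runs. Run $s$ starts from $Q^{s,0}=\widehat P_{X|Z}$. For $j=1,\ldots,J$, it draws $m_j$ independent pairs from
\[
\nu(dz)\,\big\{(1-n^{-2})Q^{s,j-1}_z+n^{-2}\mu_X\big\}(dx),
\]
and lets $Q^{s,j}$ be the output of $\mathcal A_X$ on these pairs. Do the same for $Y$. Over all folds, the learners are called $2L(1+RJ)$ times, which is at most $\exp(n^\gamma)$ for large $n$.

\subsection{Test statistic}

Fix $b$, which we omit from the notation for vectors. For $i\in\mathcal I^{(\ell)}$, define
\[
F_i=f_b(X_i,Z_i),\qquad u_i=\E(F_i\mid Z_i),\qquad u^{s,j}_i=\int f_b(x,Z_i)\,Q^{s,j}_{Z_i}(dx),\qquad\widehat u=u^{1,0}.
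\]
Define $G,v,v^{s,j},\widehat v$ in the same way from $g_b$ and $Y$. Write $\|h\|^2=N^{-1}\sum_{i\in\mathcal I^{(\ell)}}h_i^2$.

Let $\mathcal D_b$ be the indexed family of all differences $h=u^{s,j}-u^{s',j'}$ and $h=v^{s,j}-v^{s',j'}$, with $1\le s'\le s\le R$ and $0\le j,j'\le J$. Such a difference is given the tolerance
\[
\tau(h)=3\|h\|\sqrt{\log(nBs)/N}.
\]
Early runs thus receive tight tolerances and late runs receive loose ones.

Divide the fold into two halves by independent fair coin tosses. For a half $H$, let $H'$ be the other half, and put $\langle h,w\rangle_H=N^{-1}\sum_{i\in H}h_iw_i$, with norm $\|\cdot\|_H$. On $H$, define $\widetilde u$ as the point nearest to $\widehat u$ in the closed convex set
\begin{equation}\label{eq:K}
\Big\{w\in[-2,2]^H:\ \big|\langle h,w\rangle_H-\langle h,F\rangle_{H'}\big|\le2\tau(h)\ \text{ for all }h\in\mathcal D_b\Big\}.
\end{equation}
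If this set is empty, take $\widetilde u=\widehat u$. Define $\widetilde v$ likewise, with $(\widehat v,G)$ in place of $(\widehat u,F)$ and the \emph{same} family $\mathcal D_b$. Using one family for both projections spares us from knowing which learner is faster.

Carry this out on both halves of every fold in an evaluation set $\mathcal I$, of size $n'$. We allow $\mathcal I=\{1,\ldots,n\}$ (cross-fitting) or $\mathcal I=\mathcal I^{(1)}$ (a single split). With independent uniform signs $e_i$, put
\[
\psi_{b,i}=(F_i-\widetilde u_i)(G_i-\widetilde v_i)+e_i/\log n.
\]
The vanishing noise, a device used by \citet{rwg}, removes the need for a lower bound on variances. Let $\widehat\theta_b$ be the average of $\psi_{b,i}$ over $\mathcal I$, and let $\widehat\sigma_b^2$ be the average of $(\psi_{b,i}-\widehat\theta_b)^2$. With the convention $0/0=0$, the statistic is
\[
\widehat T=\max_{b\le B}\sqrt{n'}\,|\widehat\theta_b|/\widehat\sigma_b .
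\]

\subsection{Bootstrap calibration}

As in \citet{shi}, we use Gaussian multipliers. For independent standard normal variables $\omega_i$, let
\[
\widetilde T=\max_{b\le B}\frac1{\sqrt{n'}\,\widehat\sigma_b}\Big|\sum_{i\in\mathcal I}\omega_i(\psi_{b,i}-\widehat\theta_b)\Big|,\qquad p={\Pr}_\omega(\widetilde T\ge\widehat T).
\]
The test rejects at level $\alpha\in(0,1)$ when $p\le\alpha$.

\section{Asymptotic theory}\label{s4}

Let $d_1$ be the total variation distance, and let $d_2^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d_1\le d_2$ and $d_2^2\le2d_1$. Fix $r\in\{1,2\}$, a constant $C_0\ge2$, and exponents $\kappa_x,\kappa_y\in[0,1/2)$ with $\kappa_+>0$. We assume $B\le n^{C_0}$ throughout. If $\kappa_-=0$ we use a single split; otherwise either choice of $\mathcal I$ is allowed.

The distribution, the sample spaces, the learners and the functions may all change with $n$. The results are therefore uniform over the stated conditions. The symbols $\tO$ and $\tO_p$ hide powers of $\log n$.

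\begin{condition}\label{c1}
For $Z$ independent of the training folds,
\[
\E\,d_r^2(\widehat P_{X|Z},P_{X|Z})\le C_0n^{-2\kappa_x},\qquad\E\,d_r^2(\widehat P_{Y|Z},P_{Y|Z})\le C_0n^{-2\kappa_y}.
\]
\end{condition}

For $r=1$, this is the rate assumption of \citet{shi}. An exponent equal to zero imposes no restriction. The next condition concerns only a learner whose exponent is $\kappa_+$. We state it for $X$.

\begin{condition}\label{c2}
(a) $P_{X|Z=z}\le n^{C_0}\mu_X$ for all $z$.

(b) Let $\nu$ be the empirical distribution of $N$ independent copies of $Z$, and let $n\le m\le n^2$. The output $Q$ of $\mathcal A_X$ on $m$ independent draws from $\nu(dz)P_{X|Z=z}(dx)$ satisfies
\[
\E\int d_r^2(Q_z,P_{X|Z=z})\,\nu(dz)\le C_0m^{-2\kappa_x}.
\]
\end{condition}

The sample in (b) is hypothetical: the test uses only the $n$ observations. Part (b) follows from any risk bound that is uniform over covariate distributions.

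\begin{example}
Suppose $P_{X|Z}$ belongs to a class of uniformly bounded conditional densities with empirical Hellinger entropy $O(\epsilon^{-q})$. By Theorem~1 of \citet{bfr}, some learner has Kullback--Leibler risk of order $m^{-2/(2+q)}$, up to logarithms, under every covariate distribution. The requirements on $X$ then hold with $r=2$ and any $\kappa_x<1/(2+q)$.
\end{example}

We first compare $\widehat\theta_b$ with its oracle version $\theta_b^*$, in which $(\widetilde u,\widetilde v)$ is replaced by the true conditional means $(u,v)$. The comparison holds under both hypotheses.

\begin{theorem}[Oracle approximation]\label{t1}
Suppose Condition~\ref{c1} holds with $\kappa_->0$. Then $\max_b|\widehat\theta_b-\theta_b^*|=O_p(n^{-\kappa_x-\kappa_y})$. If Condition~\ref{c2} also holds, then for $\rho$ in \eqref{eq:rho} and some $c>0$,
\[
\max_b|\widehat\theta_b-\theta_b^*|=\tO_p(n^{-\rho})+O_p(n^{-1/2-c}).
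\]
\end{theorem}

Put $\gamma_*=(1-r\kappa_+)(1/2-\kappa_-)/\kappa_+$. By \eqref{eq:rho}, $\rho>1/2$ if and only if $\kappa_x+\kappa_y>1/2$ or $\min(\gamma,1-2\kappa_-)>\gamma_*$. Also, $1-2\kappa_->\gamma_*$ if and only if $\kappa_+>1/(2+r)$. This leads to our main result.

\begin{theorem}[Size]\label{t2}
Suppose Condition~\ref{c1} holds, together with one of the following:
\begin{enumerate}
\item[(i)] $\kappa_x+\kappa_y>1/2$;
\item[(ii)] Condition~\ref{c2} holds, $\kappa_+>1/(2+r)$ and $\gamma>\gamma_*$, for instance $\gamma=1$.
\end{enumerate}
Then $\Pr(p\le\alpha)=\alpha+o(1)$ under $\mathcal H_0$.
\end{theorem}

Case (i) recovers the guarantee of \citet{shi}. In case (ii) with $r=1$, a total variation rate $n^{-0.34}$ for $P_{X|Z}$ suffices, with no assumption on $P_{Y|Z}$. Next we turn to power.

\begin{theorem}[Power]\label{t3}
(i) Under the conditions of Theorem~\ref{t2}, $\Pr(p\le\alpha)\to1$ whenever $\{n/\log(2B)\}^{1/2}\max_b|\theta_b|\to\infty$.

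(ii) Suppose Conditions~\ref{c1} and \ref{c2} hold and $\rho\le1/2$. For a sufficiently large constant $C$, reject when $\max_b|\widehat\theta_b|>n^{-\rho}\log^Cn$. This test has type-I error tending to zero, and power tending to one whenever $\max_b|\theta_b|\ge2n^{-\rho}\log^Cn$.
\end{theorem}

Part (i) also yields consistency against every fixed alternative that satisfies its conditions. Let $f_b=\mathbb I(x\in E_1,z\in E_3)$ and $g_b=\mathbb I(y\in E_2)$, where $(E_1,E_2,E_3)$ runs through countable generating algebras, and let $B\to\infty$. If all $\theta_b$ vanish, then $P_{XYZ}$ and $P_{X|Z}P_{Y|Z}P_Z$ agree on a generating $\pi$-system, so $\mathcal H_0$ holds.

Finally, we show that the exponent $\rho$ is optimal. An \emph{admissible instance} is a distribution together with two learners such that Condition~\ref{c1} holds and \emph{both} learners satisfy Condition~\ref{c2}, each with its own exponent. A \emph{test with budget $\gamma$} is any randomized procedure that sees the data and adaptively submits at most $\exp(n^\gamma)$ finite samples to the learners. It receives the resulting kernels in full. The sizes of the submitted samples and all other computation are unrestricted.

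\begin{theorem}[Optimality]\label{t4}
Let $C_0$ be sufficiently large. Consider tests with budget $\gamma$ whose type-I error is at most $\alpha+o(1)$, uniformly over admissible null instances. There are admissible instances with $X,Y\in[0,1]$, both conditional variances at least $1/9$, $Z\in\{-1,1\}^{d_Z}$, $d_Z\le2n$, and
\[
\E\{\cov(X,Y\mid Z)\}\ge n^{-\rho}/288,
\]
at which the power is at most $\alpha+o(1)$.

For $\gamma=1$, the conclusion holds even for tests that know the learners and call them without limit. In that case the learners can be taken to satisfy Condition~\ref{c2}(b) for every covariate distribution and every $m$.
\end{theorem}

A covariance of order $o(n^{-1/2})$ cannot be detected even between two fair bits that are jointly independent of $Z$. Hence Theorems~\ref{t2}--\ref{t4}, with $f_1=x$ and $g_1=y$, identify $n^{-\min(\rho,1/2)}$ as the minimax detection rate up to logarithms.

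In particular, apart from its boundary, \eqref{eq:new} is necessary for a valid test with root-$n$ power. Moreover, if $\kappa_x+\kappa_y<1/2$ and $\kappa_+>1/(2+r)$, such a test exists for $\gamma>\gamma_*$ and does not exist for $\gamma<\gamma_*$. No sharper analysis can therefore extend a test that trains each generator a fixed number of times to this region.

\section{Discussion}\label{s5}

The product condition is the right one for tests that use only fitted generators. Access to the training algorithm permits the weaker condition \eqref{eq:new}, and formula \eqref{eq:rho} gives the exact exchange between training calls and power.

These results describe what is attainable, and they do not provide a practical algorithm. The required number of runs is far too large to simulate, and we report no experiments. Theorem~\ref{t4} shows that this cost is unavoidable for black-box learners. It leaves open whether the constraints in \eqref{eq:K} can be enforced efficiently for particular architectures. We have also not determined the logarithmic factors, or whether exact root-$n$ power is possible when $\rho=1/2$.

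\appendix
\section{Proofs}

The procedure is symmetric in $X$ and $Y$, so we assume $\kappa_x\ge\kappa_y$. Positive constants $c,C$ may change from line to line, and $n$ is large. Since $L$ is fixed, bounds may be proved one fold at a time.

\subsection{Two lemmas}

For a generator $Q$, let $\Delta(Q)^2=\int d_r^2(Q_z,P_{X|Z=z})\,\nu(dz)$. Since $|f_b|\le1$ and $d_1\le d_r$,
\begin{equation}\label{eq:mean}
\|u^{s,j}-u\|\le2\Delta(Q^{s,j})\quad\text{for every }b.
\end{equation}
The same holds for $Y$. Thus Condition~\ref{c1} gives
\begin{equation}\label{eq:pilot}
\max_b\|\widehat u-u\|=O_p(n^{-\kappa_x}),\qquad\max_b\|\widehat v-v\|=O_p(n^{-\kappa_y}).
\end{equation}

For the analysis, extend the runs to an infinite sequence. Put $\epsilon_j=m_j^{-\kappa_x}\log n$. Call run $s$ \emph{accurate up to $j$} if $\Delta(Q^{s,j'})\le\epsilon_{j'}$ for all $j'\le j$. Let $s_j$ be the first such run, so that $s_0\le s_1\le\cdots\le s_J$.

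\begin{lemma}\label{l1}
Under Conditions~\ref{c1} and \ref{c2}, with probability tending to one, $s_0=1$ and $\log s_j\le Cm_j^{1-r\kappa_x}\log^3n$ for all $j\le J$.
\end{lemma}

\begin{proof}
We use the standard inequality
\begin{equation}\label{eq:kl}
\KL(P,Q)\le(2+\log\Lambda)\,d_2^2(P,Q)\qquad\text{if }P\le\Lambda Q.
\end{equation}
To verify it, let $\varphi(t)=2t^2\log t-t^2+1$. Then $\varphi(1)=\varphi'(1)=0$, and $\varphi''(t)\le4+2\log\Lambda$ on $(0,\sqrt\Lambda]$. Hence $\varphi(t)\le(2+\log\Lambda)(t-1)^2$ on $[0,\sqrt\Lambda]$. Substitute $t=(dP/dQ)^{1/2}$ and integrate with respect to $Q$.

Consider the event that $\Delta(\widehat P_{X|Z})\le\epsilon_0$ and that, for each $1\le j\le J$, the risk in Condition~\ref{c2}(b) at $m=m_j$, conditional on $\nu$, is at most $\epsilon_j^2/2$. By Markov's inequality, it fails with probability at most $(2J+1)C_0/\log^2n=o(1)$. Condition on a pilot and a $\nu$ in this event. The runs are then independent and identically distributed, and $s_0=1$.

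Suppose a run is accurate up to $j-1$, and condition on its past. Let $\bar Q$ be the smoothed kernel from which it draws at step $j$. By Condition~\ref{c2}(a), $P_{X|Z=z}\le n^{C_0+2}\bar Q_z$. Convexity of $d_2^2$ and the inequality $d_2^2\le2d_1$ give
\[
\int d_2^2(P_{X|Z=z},\bar Q_z)\,\nu(dz)\le2\epsilon_{j-1}^r+2n^{-2}.
\]
Let $K_j$ be the divergence of $m_j$ true draws from $m_j$ synthetic draws, both with covariate law $\nu$. By \eqref{eq:kl} and $m_j\le n^2$,
\[
K_j\le Cm_j(\epsilon_{j-1}^r+n^{-2})\log n\le Cm_j^{1-r\kappa_x}\log^3n.
\]
On true draws, the learner's output has $\Delta\le\epsilon_j$ with probability at least $1/2$. Let $q_j$ be the corresponding probability on synthetic draws. The data processing inequality gives $K_j\ge\frac12\log(1/q_j)-\log2$, that is, $q_j\ge e^{-2K_j}/4$.

Multiply these bounds over the steps, and sum the geometric series in the exponent, using $r\kappa_x<1$. A run is accurate up to $j$ with probability at least $e^{-k_j}$, where $k_j=Cm_j^{1-r\kappa_x}\log^3n$. Therefore $\Pr(s_j>\lceil ne^{k_j}\rceil)\le e^{-n}$. A union bound over $j$ finishes the proof.
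\end{proof}

\begin{lemma}\label{l2}
With probability tending to one, the following hold for every $b$ and both halves $H$:
\begin{enumerate}
\item[(a)] $\|\widetilde u-u\|_H\le\|\widehat u-u\|$ and $\|\widetilde v-v\|_H\le\|\widehat v-v\|$;
\item[(b)] $|\langle h,\widetilde v-v\rangle_H|\le3\tau(h)$ for all $h\in\mathcal D_b$;
\item[(c)] $|\langle\widehat u-\widetilde u,\widetilde v-v\rangle_H|\le\frac34\|\widehat u-u\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the other folds, the covariates and all generators. This fixes $\mathcal D_b$. We have
\[
\langle h,u\rangle_H-\langle h,F\rangle_{H'}=\frac1N\sum_{i\in\mathcal I^{(\ell)}}h_i\{u_i\mathbb I(i\in H)-F_i\mathbb I(i\in H')\}.
\]
Over the responses and the coins, the terms in braces are independent, centered and bounded by one. By Hoeffding's inequality, the display exceeds $\tau(h)$ in absolute value with probability at most $2(nBs)^{-9/2}$. For each $b$, there are $2s(J+1)^2$ differences with first index $s$. A union bound shows that, with probability tending to one,
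\begin{equation}\label{eq:slack}
|\langle h,u\rangle_H-\langle h,F\rangle_{H'}|\le\tau(h),\qquad|\langle h,v\rangle_H-\langle h,G\rangle_{H'}|\le\tau(h)
\end{equation}
for all $b$, $H$ and $h$. We work on this event.

The vectors $u$ and $v$ lie in their respective constraint sets. Projection onto a convex set is nonexpansive, which gives (a). Part (b) follows from \eqref{eq:slack} and the constraints on $\widetilde v$.

For (c), let $w_\pm=u\pm(\widetilde v-v)/3$. Their entries lie in $[-2,2]$, so both belong to the set \eqref{eq:K} by \eqref{eq:slack} and (b). The projection inequality $\langle\widehat u-\widetilde u,w_\pm-\widetilde u\rangle_H\le0$ yields
\[
\tfrac13|\langle\widehat u-\widetilde u,\widetilde v-v\rangle_H|\le\langle\widehat u-\widetilde u,\widetilde u-u\rangle_H\le\tfrac14\|\widehat u-u\|_H^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Put $\xi=F-u$ and $\eta=G-v$. For each half $H$, let
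\[
I_1=\langle\xi,\widetilde v-v\rangle_H,\qquad I_2=\langle\eta,\widetilde u-u\rangle_H,\qquad I_3=\langle\widetilde u-u,\widetilde v-v\rangle_H.
\]
Then $\widehat\theta_b-\theta_b^*=(N/n')\sum_H(I_3-I_1-I_2)$, where the sum has at most $2L$ terms. The bounds in the next two steps also hold when $\kappa_y=0$.

\medskip\noindent\textbf{Step 1: the linear terms.}
On $H$, the vectors $\widetilde u$ and $\widetilde v$ do not involve the responses in $H$. Conditionally on all other data and on the auxiliary randomness, the pairs $(\xi_i,\eta_i)$, $i\in H$, are independent, centered and bounded. Hoeffding's inequality, a union bound over $b$, Lemma~\ref{l2}(a) and \eqref{eq:pilot} give
\begin{equation}\label{eq:linear}
\max_b|I_1|=\tO_p(n^{-1/2-\kappa_y}),\qquad\max_b|I_2|=\tO_p(n^{-1/2-\kappa_x}).
\end{equation}

\noindent\textbf{Step 2: the product term.}
By the Cauchy--Schwarz inequality, Lemma~\ref{l2}(a) and \eqref{eq:pilot},
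\begin{equation}\label{eq:cs}
\max_b|I_3|=O_p(n^{-\kappa_x-\kappa_y}).
\end{equation}
We show that, under Condition~\ref{c2},
\begin{equation}\label{eq:bias}
\max_b|I_3|=\tO_p(n^{-\rho})+O_p(n^{-1/2-c}).
\end{equation}
Let $\beta=\min(\gamma,1-2\kappa_y)$. If $\beta\le1-r\kappa_x$, then $\rho=\kappa_x+\kappa_y$ and \eqref{eq:cs} suffices. Otherwise, let $j_*$ be the largest $j\le J$ with
\[
m_j^{1-r\kappa_x}\le n^\beta/\log^4n.
\]
By Lemma~\ref{l1}, $s_{j_*}\le R$ with probability tending to one. The differences $h_j=u^{s_j,j}-u^{s_{j-1},j-1}$, for $1\le j\le j_*$, then belong to $\mathcal D_b$. By \eqref{eq:mean} and Lemma~\ref{l1}, uniformly in $b$ and $j$,
\[
\tau(h_j)\le12\epsilon_{j-1}\sqrt{\log(nBs_j)/N}=\tO(a_j),\qquad a_j=m_j^{-\kappa_x}\big(m_j^{1-r\kappa_x}/n\big)^{1/2}.
\]
Now write
\[
\widetilde u-u=(\widetilde u-\widehat u)-\sum_{j=1}^{j_*}h_j+(u^{s_{j_*},j_*}-u),
\]
and take the inner product with $\widetilde v-v$. Apply parts (c), (b) and (a) of Lemma~\ref{l2} to the three terms, respectively. This gives
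\[
|I_3|\le\tfrac34\|\widehat u-u\|^2+3\sum_{j=1}^{j_*}\tau(h_j)+2\epsilon_{j_*}\|\widehat v-v\|.
\]
The first term is $O_p(n^{-2\kappa_x})$, and $n^{-2\kappa_x}\le a_0=n^{-(2+r)\kappa_x/2}$. The last term is $\tO_p(m_{j_*}^{-\kappa_x}n^{-\kappa_y})$. If $j_*<J$, maximality of $j_*$ gives
\begin{equation}\label{eq:tail}
m_{j_*}^{-\kappa_x}n^{-\kappa_y}=\tO\big(n^{-\kappa_y-\kappa_x\beta/(1-r\kappa_x)}\big)=\tO(n^{-\rho}).
\end{equation}
If $j_*=J$, then $m_{j_*}\ge n^2/2$ and the last term is $\tO_p(a_0)$. In both cases,
\[
\max_b|I_3|=\tO_p\Big(n^{-\rho}+\max_{0\le j\le j_*}a_j\Big).
\]

Note that $a_j=n^{-1/2}m_j^{\{1-(2+r)\kappa_x\}/2}$. If $\kappa_x>1/(2+r)$, the maximum is $a_0=n^{-1/2-c}$. If $\kappa_x\le1/(2+r)$, the maximum is $a_{j_*}$, which is at most $m_{j_*}^{-\kappa_x}n^{-\kappa_y}$ because $\beta\le1-2\kappa_y$. In that case $1-r\kappa_x\ge1/2$, which forces $j_*<J$, so \eqref{eq:tail} applies. This proves \eqref{eq:bias}.

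Since $0<\kappa_y\le\kappa_x<1/2$, the theorem follows from \eqref{eq:linear}, \eqref{eq:cs} and \eqref{eq:bias}. \qed

\subsection{Proof of Theorem \ref{t2}}

Let $\Phi_\Sigma$ be the distribution function of $\|N(0,\Sigma)\|_\infty$, and let $\Sigma$ be a $B\times B$ covariance matrix with unit diagonal. We use three published facts, in which $C$ is universal.
\begin{enumerate}
\item[(G1)] Let $V_1,\ldots,V_k$ be independent centered vectors with entries bounded by $K\ge1$ and average covariance $\Sigma$. The distribution function of $\|k^{-1/2}\sum_iV_i\|_\infty$ is uniformly within $C\{K^2\log^7(3Bk)/k\}^{1/6}$ of $\Phi_\Sigma$ \citep[Proposition 2.1]{cck17}.
\item[(G2)] If the largest entrywise difference between $\Sigma$ and a covariance matrix $\Sigma'$ is $\delta$, then $\sup_t|\Phi_{\Sigma'}(t)-\Phi_\Sigma(t)|\le C\delta^{1/3}\max\{1,\log(2B/\delta)\}^{2/3}$ \citep[Theorem 2]{cck15}.
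\item[(G3)] $\Phi_\Sigma$ is Lipschitz with constant $C\sqrt{\log(2B)}$ \citep[Theorem 3]{cck15}.
\end{enumerate}

\noindent\textbf{Step 1: reduction to independent summands.}
Under either hypothesis of the theorem, \eqref{eq:cs} or \eqref{eq:bias} gives $\max_b|I_3|=O_p(n^{-1/2-c})$.

If $\kappa_y>0$, let $\psi^\circ_{b,i}=\xi_i\eta_i+e_i/\log n$, and let $\mathcal G$ be the trivial $\sigma$-field.

If $\kappa_y=0$, so that $\mathcal I=\mathcal I^{(1)}$, let $\psi^\circ_{b,i}=\xi_i(G_i-\widetilde v_i)+e_i/\log n$. In this case let $\mathcal G$ be generated by the training folds, the generators, the coins and $\{(Y_i,Z_i)\}_{i\in\mathcal I}$. The vector $\widetilde v$ is $\mathcal G$-measurable. Under $\mathcal H_0$ and given $\mathcal G$, the $X_i$, $i\in\mathcal I$, are independent with laws $P_{X|Z=Z_i}$.

In both cases, given $\mathcal G$, the vectors $(\psi^\circ_{b,i})_{b\le B}$ are independent and centered. Their entries are bounded by $7$ and have variances at least $\log^{-2}n$. When $\kappa_y=0$, the term $I_1$ is included in $\psi^\circ$. Hence \eqref{eq:linear}, Lemma~\ref{l2}(a) and \eqref{eq:pilot} give
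\begin{equation}\label{eq:approx}
\max_b\Big|\frac1{n'}\sum_{i\in\mathcal I}(\psi_{b,i}-\psi^\circ_{b,i})\Big|=O_p(n^{-1/2-c}),\qquad\max_b\frac1{n'}\sum_{i\in\mathcal I}(\psi_{b,i}-\psi^\circ_{b,i})^2=O_p(n^{-c}).
\end{equation}

\noindent\textbf{Step 2: Gaussian approximation.}
Let $\Gamma$ be the average conditional covariance matrix of these vectors. Let $\sigma_b^2=\Gamma_{bb}$, and let $\Sigma$ be the associated correlation matrix. Put $T^\circ=\max_b|\sum_i\psi^\circ_{b,i}|/(\sqrt{n'}\sigma_b)$.

By Hoeffding's inequality and a union bound, $T^\circ=\tO_p(1)$, and the sample covariance matrix of $\psi^\circ$ is entrywise within $\tO_p(n^{-1/2})$ of $\Gamma$. By \eqref{eq:approx} and the Cauchy--Schwarz inequality, that of $\psi$ is entrywise within $O_p(n^{-c})$ of $\Gamma$. Since $\sigma_b\ge1/\log n$, the sample correlation matrix $\widehat\Sigma$ of $\psi$ is entrywise within $O_p(n^{-c})$ of $\Sigma$. Likewise $\max_b|\widehat\sigma_b/\sigma_b-1|=O_p(n^{-c})$, and so $\widehat T-T^\circ=O_p(n^{-c})$.

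The bootstrap distribution function is $\Phi_{\widehat\Sigma}$. By (G2) and (G3),
\[
p=1-\Phi_\Sigma(T^\circ)+o_p(1).
\]
Apply (G1) conditionally on $\mathcal G$, with $K=7\log n$. As $\Phi_\Sigma$ is continuous and $\mathcal G$-measurable, $\Phi_\Sigma(T^\circ)$ converges in law to the uniform distribution on $[0,1]$. So does $p$. \qed

\subsection{Proof of Theorem \ref{t3}}

The oracle $\theta_b^*$ is an average of independent bounded variables with mean $\theta_b$.

For (i), fix $b$ maximizing $|\theta_b|$. The terms $I_1$ and $I_2$ are conditionally centered with variance $O(1/n)$, and $I_3=o_p(n^{-1/2})$. Thus $\widehat\theta_b=\theta_b+O_p(n^{-1/2})$. Since $\widehat\sigma_b\le10$, we obtain $\widehat T/\sqrt{\log(2B)}\to\infty$ in probability. The Gaussian tail bound gives $p\le2B\exp(-\widehat T^2/2)=o_p(1)$.

For (ii), Hoeffding's inequality gives $\max_b|\theta_b^*-\theta_b|=\tO_p(n^{-1/2})$. Together with \eqref{eq:linear} and \eqref{eq:bias}, this yields $\max_b|\widehat\theta_b-\theta_b|=\tO_p(n^{-\rho})$. Both claims follow. \qed

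\subsection{Proof of Theorem \ref{t4}}

As in the lower bounds of \citet{robins09} and \citet{bkw}, we perturb the two conditional laws by correlated random signs. Here we must also construct learners that achieve their rates without giving the signs away.

We construct binary $X$ and $Y$ with covariance at least $n^{-\rho}/32$. Afterwards, replace $X$ by $(X+2U)/3$ and $Y$ by $(Y+2U')/3$, for independent fair bits $U,U'\in\{0,1\}$. The learners discard these bits from their input and append fresh ones to their output. This preserves all distances, divides the covariance by $9$, and makes both conditional variances at least $1/9$. Condition~\ref{c2}(a) holds with uniform reference measures.

\medskip\noindent\textbf{Step 1: parameters.}
Set
\[
D_x=n^{\max\{1-r\kappa_x,\ \min(\gamma,1-2\kappa_y)\}},\qquad D_y=\max(D_x,n^{1-2\kappa_y}),\qquad M_x=D_x^{1/(1-r\kappa_x)},\qquad M_y=n.
\]
For $S\in\{x,y\}$, let
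\[
\delta_S=\frac{M_S^{-\kappa_S}}4,\qquad\pi_S=\frac{M_S^{1-2\kappa_S}}{2D_S},\qquad\iota_S=\frac{\delta_S^2}{\pi_S(1-\pi_S)}.
\]
Here $\pi_x=M_x^{(r-2)\kappa_x}/2$. Also $\pi_y=1/2$, except when $r=1$ and $\kappa_x<2\kappa_y$, in which case $\pi_y=n^{\kappa_x-2\kappa_y}/2$. It follows that
\begin{equation}\label{eq:par}
M_S\ge n,\qquad2\delta_S\le\pi_S\le\frac12,\qquad\frac{D_S}{8M_S}\le\iota_S\le\frac{D_S}{4M_S},\qquad\delta_x\delta_y=\frac{n^{-\rho}}{16}.
\end{equation}

The covariate $Z$ is uniform on $\{-1,1\}^{d_Z}$. All conditional marginals, and all outputs of the learners, have the form $\mathrm{Bernoulli}\{\pi_S+\delta_St(z)\}$ with $|t|\le1$. We identify such a kernel with $t$. Its density with respect to $\mathrm{Bernoulli}(\pi_S)$ is $1+t(z)\phi_S$, where
\[
\phi_S(w)=\frac{\delta_S(w-\pi_S)}{\pi_S(1-\pi_S)},\qquad w\in\{0,1\}.
\]
We have $|\phi_S|\le1/2$. Under $\mathrm{Bernoulli}(\pi_S)$, the variable $\phi_S$ has mean zero and variance $\iota_S$.

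Between two such kernels, $d_r^2\le C\delta_S^2(t-t')^2$ pointwise; for $r=2$ this uses $\pi_S=1/2$. Since $M_S\ge n$, Condition~\ref{c1} holds whatever the learners return. Since $\min(1,M_S/m)\le(M_S/m)^{2\kappa_S}$, Condition~\ref{c2}(b) follows once the output $\widehat t$ and the truth $t_S$ satisfy
\begin{equation}\label{eq:learn}
\E\int(\widehat t-t_S)^2\,d\nu\le CM_S/m.
\end{equation}
If $\kappa_S=0$, there is nothing to check. Below, joint densities of $(X,Y)$ are relative to $\mathrm{Bernoulli}(\pi_x)\otimes\mathrm{Bernoulli}(\pi_y)$.

\medskip\noindent\textbf{Step 2: the case $D_x=D_y=D$.}
This case includes $\gamma=1$. Take $d_Z=\lceil2D\rceil$. Let $\zeta$ range over the $2^{d_Z}-1$ products of nonempty sets of coordinates of $Z$. These sign functions are centered and orthonormal.

The null $P_\zeta$ has $t_x=t_y=\zeta$ and $X\indep Y\mid Z$. Under the alternative $P_*$, the pair $(X,Y)$ is independent of $Z$ and has density $1+\phi_x\phi_y$. Thus $P_*$ has $t_x=t_y=0$ and covariance $\delta_x\delta_y$.

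In all these instances, each learner maximizes the likelihood over the same $2^{d_Z}$ candidates, namely $0$ and the functions $\zeta$. Fix any $\nu$ and any $m$. For a candidate $t$, let $\Delta_t^2$ be its squared Hellinger distance from the truth, integrated over $\nu$. Markov's inequality for the square root of the likelihood ratio shows that $t$ is selected with probability at most $\exp(-m\Delta_t^2/2)$. Hence $\Pr(\Delta_{\widehat t}^2>a)\le2^{d_Z}e^{-ma/2}$, and integration over $a$ gives $\E\Delta_{\widehat t}^2\le CD/m$. All candidate means are at most $3\pi_S/2$, so
\[
\Delta_t^2\ge\frac{\delta_S^2}{6\pi_S}\int(t-t_S)^2d\nu=\frac D{48M_S}\int(t-t_S)^2d\nu.
\]
This proves \eqref{eq:learn}.

Next, $dP_\zeta/dP_*=1+\zeta(Z)\lambda$, where $\lambda=(\phi_x+\phi_y)/(1+\phi_x\phi_y)$. By \eqref{eq:par},
\[
\E_*\lambda^2\le\tfrac43(\iota_x+\iota_y)\le2D/(3n).
\]
By orthonormality, the $\chi^2$ divergence of the uniform mixture of the $P_\zeta^n$ from $P_*^n$ equals
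\[
\frac{(1+\E_*\lambda^2)^n-1}{2^{d_Z}-1}\le\frac{e^{2D/3}}{4^D-1}\to0.
\]
The learners are the same in all instances, so they carry no information. The power of any test at $P_*$ is at most its average type-I error plus $o(1)$.

\medskip\noindent\textbf{Step 3: the case $D_x<D_y$.}
Here $D_y=n^{1-2\kappa_y}$, $D_x\ge n^\gamma$ and $D_x=o(n)$. Take $d_Z=n$.

Under the alternative $P_*$, the pair $(X,Y)$ is independent of $Z$ and has density $1+\phi_x\phi_y/2$. Both learners always return $0$, which is correct. The covariance is $\delta_x\delta_y/2$.

The null instances are indexed by two arbitrary functions $\zeta,\zeta':\{-1,1\}^n\to\{-1,1\}$. They have $X\indep Y\mid Z$, $t_x=\zeta$ and $t_y=(\zeta+\zeta')/2$. On input $(w_k,z_k)_{k\le m}$, the learner for $S$ computes
\[
A_z=\sum_{k:z_k=z}\phi_S(w_k),\qquad A'_z=\iota_S\,\#\{k:z_k=z\},\qquad V=\sum_z\{A_z^2+(A'_z)^2\},
\]
and
\[
W=\begin{cases}\sum_z\{(\zeta-\zeta')(z)A_z+(\zeta\zeta')(z)A'_z\},&S=x,\\[2pt]
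\sum_z\{(\zeta+\zeta')(z)A_z-(\zeta\zeta')(z)A'_z\},&S=y.\end{cases}
\]
It returns the truth $t_S$ if $W>c_0\sqrt{D_SV}$, and returns $0$ otherwise. The absolute constant $c_0$ is chosen in Step 3.2.

\medskip\noindent\textbf{Step 3.1: these learners are admissible.}
We may assume $\kappa_S>0$, so that $D_S=o(n)$. Outside an event of probability $n^22^{-n}\le M_S/m$, the design $\nu$ is uniform on $N$ distinct points. Condition on such a $\nu$.

On true draws, $\E\{\phi_S(w_k)\mid z_k\}=t_S(z_k)\iota_S$ and $\E\{\phi_S^2(w_k)\mid z_k\}\le3\iota_S/2$. For both values of $S$, each observation therefore contributes to $W$ a term with conditional mean exactly $\iota_S$ and variance at most $6\iota_S$. Chebyshev's inequality gives $\Pr(W\le m\iota_S/2)\le24/(m\iota_S)$.

Let $V'=\sum_z\{(A_z-\E A_z)^2+(A'_z-\E A'_z)^2\}$. Then $\E V'\le2m\iota_S$ and $V\le2V'+4m^2\iota_S^2/N$. Since $D_S=o(N)$, the learner returns the truth unless
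\[
W\le m\iota_S/2\qquad\text{or}\qquad V'>m^2\iota_S^2/(16c_0^2D_S).
\]
These events have total probability at most $CD_S/(m\iota_S)\le CM_S/m$. This proves \eqref{eq:learn}.

\medskip\noindent\textbf{Step 3.2: the test sees only the answer $0$.}
Draw all values of $\zeta$ and $\zeta'$ as independent uniform signs. The $Z_i$ are distinct with probability tending to one. Given distinct $Z_i$, the responses have the same law as under $P_*$, because
\[
(1+\zeta\phi_x)\Big(1+\frac{\zeta+\zeta'}2\phi_y\Big)=1+\frac{\phi_x\phi_y}2+\zeta\Big(\phi_x+\frac{\phi_y}2\Big)+\zeta'\frac{\phi_y}2+\zeta\zeta'\frac{\phi_x\phi_y}2 .
\]
Write $\phi_{x,i}=\phi_x(X_i)$ and $\phi_{y,i}=\phi_y(Y_i)$. Under $P_*$, the sum $\sum_i\phi_{S,i}^2$ has mean and variance at most $n\iota_S\le D_S/4$. It is thus at most $D_S$ with probability tending to one. Condition on data that have distinct $Z_i$ and satisfy these two bounds, and on the test's internal randomness.

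The pairs $(\zeta(z),\zeta'(z))$ remain independent across $z$, and they are uniform at unobserved $z$. At $z=Z_i$, the display shows that the conditional means of $\zeta-\zeta'$, $\zeta+\zeta'$ and $\zeta\zeta'$ are
\[
\frac{\phi_{x,i}}{\varrho_i},\qquad\frac{\phi_{x,i}+\phi_{y,i}}{\varrho_i},\qquad\frac{\phi_{x,i}\phi_{y,i}}{2\varrho_i},\qquad\text{where }\varrho_i=1+\frac{\phi_{x,i}\phi_{y,i}}2\ge\frac78.
\]
Fix any input to the learner for $S$. By the Cauchy--Schwarz inequality and $D_x\le D_y$, the conditional mean of $W$ is at most $C_1\sqrt{D_SV}$, for an absolute constant $C_1$. The term of $W$ indexed by $z$ is bounded by $[5\{A_z^2+(A'_z)^2\}]^{1/2}$. With $c_0=C_1+5$, Hoeffding's inequality gives
\[
\Pr\big(W>c_0\sqrt{D_SV}\big)\le\exp(-25D_S/10)\le\exp(-2n^\gamma).
\]

Consider the inputs that the test submits when every answer is $0$. They are fixed by the conditioning, and there are at most $\exp(n^\gamma)$ of them. With conditional probability at least $1-\exp(-n^\gamma)$, the null learners answer $0$ to all of them. The test then makes the same decision as it would with the learners of the alternative. Its power at $P_*$ is therefore at most its average type-I error plus $o(1)$. \qed

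\end{document}
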